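# Debiased Data Programming: Many Weak Labeling Functions, Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Data programming trains a classifier from the votes of $m$ noisy labeling functions on $n$ unlabeled examples. The theorem of Ratner, De Sa, Wu, Selsam and Ré assumes that $m\ge 2000$ and that every function is accurate. Later guarantees allow fewer functions, but they pass through the error of the fitted label model, which is of order $\sqrt{m/n}$. We show that the classifier need not inherit this error. Suppose that three functions are informative, and that the accuracies and coverages of all functions are bounded away from 0 and 1. Then
$$n=O\!\left(\frac1{\epsilon^2}+\frac{m\log^2(1/\epsilon)}{\log(m/\epsilon)}\right)$$
examples suffice for excess risk $\epsilon^2/\rho$, where $\rho$ is the regularization parameter. We prove a matching lower bound for all algorithms when $\epsilon\le\rho\le1$ and $\log(1/\epsilon)\ge C(\log m)^{1/3}$. In particular, the supervised rate $1/(\rho n)$ persists until $m$ is of order $n/\log n$, and no further. Our method replaces probabilistic labels by nearly unbiased estimates of them. It extends to class imbalance and to dependent labeling functions.

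## 1 Introduction

Hand labels are often the costliest input to a learning system. In *data programming* [14], a user instead supplies *labeling functions*, which are programs that vote on an example or abstain. A generative model of the votes is fitted without ground truth, and its posterior probabilities serve as training labels for a classifier. The main result of [14] is that the excess risk of this classifier decays like $n^{-1/2}$, up to logarithms, in the number $n$ of unlabeled examples.

That result applies when the votes almost determine the class. Its independent version asks for at least 2000 functions, all with accuracy between 0.8 and 0.9. The situation is different when a user has a few good heuristics and a large pool of doubtful ones, such as automatically generated rules. The class then remains uncertain, and the posterior depends on $m$ unknown accuracies. Later analyses [6, 15] bound the risk of the classifier by the error in these parameters. The parameter error cannot be made smaller than order $\sqrt{m/n}$ [6], so this route needs $m/\epsilon^2$ examples to reach error $\epsilon$.

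We observe that the classifier sees the training labels only through an average. The labels may therefore be very noisy, provided that their bias is small and their errors are nearly uncorrelated. We construct such labels, and show that the resulting sample complexity is optimal.

**Summary of Contributions and Outline.** For $0<\epsilon\le 1/e$, let
$$n_*(m,\epsilon)=\frac1{\epsilon^2}+\frac{m\log^2(1/\epsilon)}{\log(m/\epsilon)}.$$
Section 3 shows that $O(n_*)$ examples suffice for any $m\ge3$ independent labeling functions, three of which are informative. Under the hypotheses of Theorem 1 of [14], it gives excess risk $O(1/(\rho n))$ with no dependence on $m$. Section 4 proves the $O(n_*)$ bound for dependent functions. Section 5 gives the matching lower bound. All proofs are in the appendices.

## 2 Related Work

*Guarantees for data programming* begin with [14]. Ratner et al. [15] obtain an $n^{-1/2}$ rate for few, possibly dependent, sources by matrix completion. Fu et al. [6] use triplets of sources. In the independent case they prove parameter error $O(a_{\min}^{-5}\sqrt{m/n})$, where $a_{\min}$ is the smallest absolute correlation of a source with the class, together with a minimax lower bound of order $\sqrt{m/n}$. Both papers bound the classifier's risk through the parameter error. Chen et al. [5] bound the excess cross-entropy of a well-specified label model by $O(m/n)$. We know of no earlier result that determines how the classifier's sample complexity depends on $m$.

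*Moment methods in crowdsourcing* recover accuracies from agreements among three labelers or three groups of labelers [2, 7, 19]. Our pilot estimate is of this kind. Our use of a junction tree for dependencies follows [6, 15].

*Learning with noisy labels* supplies the idea of an unbiased surrogate loss [12]. It also supplies the fact that the logistic risk depends on the labels only through one mean vector [13]. We turn the error in this vector into a fast rate by the standard stability argument [3].

*Bias reduction for smooth functionals* is the source of our main tools. Expansions around a pilot with sample splitting are developed by Koltchinskii and Li [8] and by Chang and Kuchibhotla [4]. Zhou and Li [20], following Kolmogorov, correct a truncated Fourier expansion in the Gaussian shift model. The Poisson product estimator of an exponential is standard in simulation [1]. Stefanski [16] showed that the logistic function of a normal mean has no unbiased estimator, and the same obstruction drives our lower bound. These works estimate a known function of an unknown parameter. Our target also involves an arbitrary unknown function of the $3^m$ vote patterns, and the classes are never observed. The second term of $n_*$ resembles the sample complexity of support size estimation [18].

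## 3 Debiased Data Programming

We use the setting of [14]. An example $x$ has a hidden class $Y\in\{-1,1\}$, a feature vector $f=f(x)$ of any dimension with $\|f\|\le1$, and votes $\Lambda=\lambda(x)\in\{-1,0,1\}^m$. From an i.i.d. unlabeled sample $S$, we want to minimize
$$l(w)=\mathbf E\log\big(1+e^{-Yw^Tf}\big)+\rho\|w\|^2 .$$
As in [14], we assume that
$$Y\perp f(x)\mid\lambda(x).\tag{1}$$
Nothing else is assumed about how the features depend on the votes.

**Independent Labeling Functions.** In the independent model, the two classes are equally likely and the votes are independent given $Y$. Function $i$ votes with probability $\beta_i$, and a vote that it casts is correct with probability $\alpha_i$. We assume that, for a constant $\kappa>0$,
$$\alpha_i,\beta_i\in[\kappa,1-\kappa]\ \text{ for all } i,\qquad \alpha_1,\alpha_2,\alpha_3\ge\tfrac12+\kappa.\tag{2}$$
We call the first three functions *anchors*. The others may be useless, or worse than random.

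**Example 3.1.** Take three good heuristics and $m-3$ rules of accuracy $\frac12+\Theta(m^{-1/2})$. No single rule matters, but together they move the log-odds by a constant, so they cannot be discarded. The theorem of [14] does not apply. If $m$ is of order $n/\log n$, the parameter error $\sqrt{m/n}$ decays only like $1/\sqrt{\log n}$.

**Debiased Empirical Loss.** Let $\tau=\mathbf E[Yf]$. Since $\log(1+e^{-Yt})=\log(2\cosh\frac t2)-\frac{Yt}2$,
$$l(w)=\mathbf E\log\big(2\cosh\tfrac{w^Tf}2\big)-\tfrac12w^T\tau+\rho\|w\|^2 .$$
Only $\tau$ involves the class. By (1), $\tau=\mathbf E[f\tanh L(\Lambda)]$, where $L$ is half the posterior log-odds. The usual method substitutes an estimate of $L$ into $\tanh$. We start instead from the classical identity
$$\tanh L=\int_0^\infty\frac{\sin(uL)}{\sinh(\pi u/2)}\,du.\tag{3}$$
We cut the integral at $u=\log(1/\epsilon)$ and replace each sine by a nearly unbiased estimate. This gives a label $\hat y(\Lambda)$, which may lie far outside $[-1,1]$. We estimate $\tau$ by averaging $\hat yf$, and minimize the resulting empirical loss, which is still convex. Algorithm 1 in Appendix A gives the details.

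**Theorem 1.** *Consider the independent model with $m\ge3$, and assume (1) and (2). There are a constant $C$, depending only on $\kappa$, and an algorithm such that, for $0<\epsilon\le1/e$ and $\rho>0$,*
$$\mathbf E\|\hat\alpha-\alpha\|^2\le m\epsilon^2,\qquad \mathbf E\|\hat\beta-\beta\|^2\le m\epsilon^2,\qquad \mathbf E\Big[l(\hat w)-\min_w l(w)\Big]\le\frac{\epsilon^2}{\rho}$$
*in each of the following cases:*

1. *$|S|\ge C\,n_*(m,\epsilon)$.*
2. *$|S|\ge C/\epsilon^2$, and $\alpha_i\ge\frac12+\kappa$ for every $i$.*

The second case contains the setting of Theorem 1 of [14]. That theorem uses order $\epsilon^{-2}\log(m/\epsilon)$ examples and gives excess risk $\chi+\epsilon/(27\rho)$, where $\chi$ is the generalization error of the final training step.

The first case is our main result. It replaces the product $m/\epsilon^2$ by a sum that is at most $\epsilon^{-2}+m\log(1/\epsilon)$. For fixed $\epsilon$ it needs only $O(m/\log m)$ examples, which is fewer than the number of labeling functions. If no function is worse than random, the anchors need not be identified in advance (Appendix B).

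## 4 Handling Dependencies

Labeling functions often share patterns or resources. They may also behave differently on the two classes, and the classes may be unbalanced. Our method allows all three.

**Dependency Graph.** Let $H$ be a known chordal graph on the labeling functions. Assume that, given each class, the law of $\Lambda$ is positive and Markov with respect to $H$. The factor graphs of [14], with similar, fixing, reinforcing and exclusive dependencies, have this property whenever $H$ contains their dependency edges.

**Learning with Dependencies.** We need three conditions.

- **(D1)** Each class has probability at least $\kappa$. Given either class, each configuration of each clique has probability at least $\kappa$.
- **(D2)** The functions $j=1,2,3$ lie in different components of $H$, and $\mathbf E[\Lambda_j\mid Y=1]-\mathbf E[\Lambda_j\mid Y=-1]\ge\kappa$.
- **(D3)** One of the following holds.
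  - (a) Every component of $H$ has at most $1/\kappa$ vertices.
  - (b) Every vertex lies in at most $1/\kappa$ maximal cliques, and for each class the Dobrushin matrix has row and column sums at most $1-\kappa$.

Entry $(i,j)$ of the Dobrushin matrix is the largest change, in total variation, in the law of $\Lambda_i$ given the class and the other votes that results from changing $\Lambda_j$ alone.

**Theorem 2.** *Assume (1) and (D1)–(D3). There is a constant $C$, depending only on $\kappa$, such that for $0<\epsilon\le 1/e$ and $|S|\ge C\,n_*(m,\epsilon)$, Algorithm 1, run with accuracy parameter a small multiple of $\epsilon$, achieves*
$$\mathbf E\|\tilde p-p\|^2\le m\epsilon^2,\qquad \mathbf E\Big[l(\hat w)-\min_wl(w)\Big]\le\frac{\epsilon^2}\rho .$$
*Here $p$ is the vector of class-conditional clique marginals and $\tilde p$ is its estimate.*

Theorem 2 of [14] requires the average posterior variance of $Y$ to be $O(1/M)$, where $M$ is the number of factors. Here that variance may be constant. On the other hand, [14] does not restrict the graph, so neither set of hypotheses contains the other.

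## 5 Optimality

Both terms of $n_*$ are necessary. This is so even for independent functions that are all better than random, with the coverages and the anchors' accuracies known.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge3$, $\log(1/\epsilon)\ge C(\log m)^{1/3}$, $\epsilon\le\rho\le1$ and $|S|\le c\,n_*(m,\epsilon)$. For every algorithm there is an instance of the independent model that satisfies (1), has*
$$\beta_i=\tfrac12\ \text{ for all } i,\qquad\alpha_1=\alpha_2=\alpha_3=0.8,\qquad \alpha_i\in(0.5,0.6]\ \text{ for } i>3,$$
*and on which $\mathbf E[l(\hat w)-\min_wl(w)]\ge\epsilon^2/\rho$.*

Theorems 1 and 3 locate the point at which data programming stops matching supervised learning. Fix $\rho\le1$ and let $n=|S|$ be large. If $m\le c'n/\log n$ for a small constant $c'$, then Theorem 1 with $\epsilon\asymp n^{-1/2}$ gives excess risk $O(1/(\rho n))$. If $C'n/\log n\le m\le n$ for a large constant $C'$, then Theorem 3 with $\epsilon=n^{-1/4}$ shows that every algorithm has worst-case excess risk at least $1/(\rho\sqrt n)$.

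## 6 Conclusion and Future Work

With three informative labeling functions, the sample complexity of data programming is $\Theta(n_*(m,\epsilon))$ throughout the range of Theorem 3. This is far below the cost of learning the label model to error $\epsilon$. Two cases remain open. For $\log(1/\epsilon)\ll(\log m)^{1/3}$ we prove only the upper bound. We also do not treat coverages that vanish as $m$ grows. We have not optimized the constants or evaluated the method empirically.

## A General Theoretical Results

In Appendices A–D, the constants $c,C$ and those hidden by $\lesssim$ depend only on $\kappa$. For a random variable, $\|\cdot\|_4$ is the $L^4$ norm, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms [17].

We are given sets $B_1,\dots,B_k\subseteq\{1,\dots,m\}$ with $k\le2m$, and signs $c_i\in\{-1,1\}$. For a possible value $z$ of $\Lambda$, let $z_{(i)}$ be its restriction to $B_i$, which lies in a known set $A_i$. Define
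$$\pi_y=\mathbf P(Y=y),\qquad p_{y,i,a}=\mathbf P(\Lambda_{(i)}=a\mid Y=y),\qquad \mu_j^y=\mathbf E[\Lambda_j\mid Y=y].$$
Let $\phi(z)=(\mathbf 1\{z_{(i)}=a\})_{i,a}$, so that $p_y=\mathbf E[\phi(\Lambda)\mid Y=y]$. We make four assumptions.

- **(A1)** $\mathbf P(\Lambda=z\mid Y=y)=\prod_i (p_{y,i,z_{(i)}})^{c_i}$.
- **(A2)** $\pi_y\ge\kappa$ and $p_{y,i,a}\ge\kappa$ for all $y$, $i$ and $a\in A_i$. In particular, $|A_i|\le1/\kappa$.
- **(A3)** Given $Y$, the votes $\Lambda_1,\Lambda_2,\Lambda_3$ are independent, and $g_j=\mu_j^+-\mu_j^-\ge\kappa$ for $j\le3$. For each $i$ we know an index $j(i)\in\{1,2\}$ with $\Lambda_{j(i)}\perp\Lambda_{(i)}\mid Y$.
- **(A4)** Given $Y=y$, we have $\|\langle v,\phi(\Lambda)-p_y\rangle\|_{\psi_2}\le\|v\|/\kappa$ for every $v$.

**The pilot estimate.** The covariances and the mixed third central moment of the anchors are
$$C_{jj'}=\pi_+\pi_-g_jg_{j'},\qquad C_{123}=\pi_+\pi_-(\pi_--\pi_+)g_1g_2g_3 .$$
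Hence $\mu_1^+-\mathbf E\Lambda_1=\pi_-g_1$ and $\mu_1^--\mathbf E\Lambda_1=-\pi_+g_1$ are the larger and smaller roots of
$$t^2-\frac{C_{123}}{C_{23}}\,t-\frac{C_{12}C_{13}}{C_{23}},$$
whose discriminant is $g_1^2$. The other anchors are handled in the same way, and $\pi_+=(\mathbf E\Lambda_1-\mu_1^-)/g_1$.

Evaluate these formulas at the empirical moments, replacing any denominator or discriminant smaller than $\kappa^4$ by $\kappa^4$. Project the result onto the convex set $\{\pi_+\in[\kappa,1-\kappa],\ |\mu_j^y|\le1,\ g_j\ge\kappa\}$ to get $(\tilde\pi,\tilde\mu)$. Put
$$W_j^y(z)=\frac{z_j-\tilde\mu_j^{-y}}{\tilde\pi_y\,(\tilde\mu_j^y-\tilde\mu_j^{-y})}.$$
For each $y$ and $i$, take the empirical mean of $\big(W^y_{j(i)}(\Lambda)\mathbf 1\{\Lambda_{(i)}=a\}\big)_{a\in A_i}$. Project it onto the probability vectors with entries at least $\kappa$, and call the result $\tilde p_{y,i}$.

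**The correction.** Products, quotients and logarithms of vectors are taken entrywise. For a vector $v$ indexed by $(y,i,a)$, write
$$v[z]=\tfrac12\sum_{y,i}y\,c_i\,v_{y,i,z_{(i)}}.$$
By (A1), $\mathbf E[Y\mid\Lambda=z]=\tanh L(z)$, where $L(z)=\frac12\log\frac{\pi_+}{\pi_-}+(\log p)[z]$. Define the vector $X(z)$ by
$$X(z)_{y,i,a}=W^y_{j(i)}(z)\left(\frac{\mathbf 1\{z_{(i)}=a\}}{\tilde p_{y,i,a}}-1\right).$$
Its mean is close to the relative error $p/\tilde p-1$ of the pilot.

**Algorithm 1 (Debiased Data Programming).** From here on let $n=\lfloor|S|/7\rfloor$, $U=\log(1/\epsilon)$ and $\iota=\sqrt{-1}$. Take disjoint batches $S_1,\dots,S_6$ from $S$, where $S_4$ has size $2n$ and the others have size $n$.

1. Compute the pilot on $S_1$, and let $\tilde s=\|\tilde p_+-\tilde p_-\|^2$.
2. If $\tilde s>\log^4n$, set $\hat y(z)=\operatorname{sign}\langle\tilde p_+-\tilde p_-,\ \phi(z)-\frac12(\tilde p_++\tilde p_-)\rangle$ and go to step 5.
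3. Let $X'$ and $X''$ be the averages of $X(\lambda(x))$ over $S_2$ and $S_3$. Set
$$L^\circ(z)=\tfrac12\log\frac{\tilde\pi_+}{\tilde\pi_-}+\big(\log\tilde p-\tfrac12X'X''\big)[z].$$
4. Draw $N\sim\mathrm{Poisson}(n)$. If $N>2n$, set $\hat y=0$. Otherwise, let $X_1,\dots,X_N$ be the values of $X(\lambda(x))$ on the first $N$ examples of $S_4$, and set
$$\hat y(z)=\int_0^U\operatorname{Im}\left[e^{\iota uL^\circ(z)}\prod_{t=1}^N\Big(1+\frac{\iota u}{n}X_t[z]\Big)\right]\frac{du}{\sinh(\pi u/2)}.\tag{4}$$
5. Let $\hat\tau$ be the projection of $\frac1n\sum_{x\in S_5}\hat y(\lambda(x))f(x)$ onto the unit ball.
6. Return $\tilde p$ and the minimizer $\hat w$ of
$$\frac1n\sum_{x\in S_6}\log\big(2\cosh\tfrac{w^Tf(x)}2\big)-\tfrac12w^T\hat\tau+\rho\|w\|^2 .$$

The algorithm does not sample from a factor graph or solve a nonconvex problem.

**Theorem A.1.** *Assume (A1)–(A4), and let $\tau_0=\mathbf E[f\tanh L(\Lambda)]$. For every $n\ge1$, $\mathbf E\|\tilde p-p\|^2\lesssim m/n$. There is a constant $C_0=C_0(\kappa)$ such that, if $0<\epsilon\le1/e$ and $n\ge C_0\,n_*(m,\epsilon)$, then*
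$$\mathbf E\|\hat\tau-\tau_0\|^2\lesssim\epsilon^2 .$$
*If (1) also holds, then $\mathbf E[l(\hat w)-\min_wl(w)]\lesssim\epsilon^2/\rho$.*

## B Results for the Independent and Dependent Models

We deduce Theorems 1 and 2 from Theorem A.1 and from Lemmas C.1 and C.3 below. For $K\ge1$ we have $n_*(m,\epsilon/K)\le K^2n_*(m,\epsilon)$. It is therefore enough to prove the conclusions up to constant factors, and then replace $\epsilon$ by $\epsilon/K$. We may also replace $\kappa$ by a smaller constant depending on it.

*Proof of Theorem 1.* Take $B_i=\{i\}$ and $c_i=1$. Then (A1) is conditional independence. Every outcome of a vote has probability at least $\kappa^2$, which gives (A2). The anchors have $g_j=2\beta_j(2\alpha_j-1)\ge4\kappa^2$, which gives (A3). Hoeffding's inequality gives (A4). On the set where (A2) holds, $(\alpha_i,\beta_i)$ is a Lipschitz function of $p_{+,i}$. Applying this function to $\tilde p_{+,i}$ defines $(\hat\alpha_i,\hat\beta_i)$. The first case follows.

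In the second case, estimate all the parameters by the pilot, which has squared error $O(m/n)$. To compute $\hat w$, use only the first $m'=\min\{m,3+\lceil CU\rceil\}$ functions. This is allowed because $n_*(m',\epsilon)\le\epsilon^{-2}+m'U\lesssim\epsilon^{-2}$. If $m'=m$ we are done. Otherwise, let $L$, $p$ and $\tau_0$ refer to the reduced model, in which $\|p_+-p_-\|^2\gtrsim m'$. For $C$ large, Lemma C.3 gives
$$\|\tau-\tau_0\|^2\le\mathbf E(Y-\tanh L)^2=\mathbf E\operatorname{sech}^2L\lesssim\epsilon^2 .$$
Thus $\mathbf E\|\hat\tau-\tau\|^2\lesssim\epsilon^2$, and Lemma C.1 finishes the proof. ∎

*Finding the anchors.* Suppose that all $\alpha_i\ge\frac12$, and that three anchors exist but are not identified. Put $a_i=\mathbf E[\Lambda_iY]\in[0,1]$. Then $\mathbf E[\Lambda_i\Lambda_j]=a_ia_j$ for $i\ne j$, and this is at least $4\kappa^4$ for two anchors. With $O(\log(m/\epsilon))=O(n_*)$ further examples, all these moments are estimated within $\kappa^4$, except with probability $\epsilon^2$. Choose a triple whose three estimates are at least $3\kappa^4$. Its members have $a_i\ge2\kappa^4$, so they are anchors with constant $\kappa^4$. The exceptional event adds $O(\epsilon^2)$ to $\mathbf E\|\hat\tau-\tau\|^2$ and $O(m\epsilon^2)$ to the parameter error.

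*Proof of Theorem 2.* A positive distribution that is Markov for a chordal graph equals the product of its maximal clique marginals divided by the product of its separator marginals, counted with multiplicity [10]. Let the $B_i$ be these cliques, with $c_i=1$, and the nonempty separators, with $c_i=-1$. There are at most $2m$ of them, and (A1) holds. Condition (D1) gives (A2). Each $B_i$ lies in one component, so (D2) gives (A3).

For (A4), let $F=\langle v,\phi(\Lambda)\rangle$ and condition on the class. Under (D3a), $F$ is a sum of independent terms, one for each component. Each term is bounded by a constant times the norm of the corresponding part of $v$, so Hoeffding's inequality applies.

Under (D3b) we use Külske's inequality [9]. It states that if the Dobrushin matrix has row and column sums at most $1-\kappa$, then
$$\mathbf P(|F-\mathbf EF|\ge t)\le2\exp\Big(-\frac{\kappa^2t^2}{2\sum_j\operatorname{osc}_j(F)^2}\Big),$$
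where $\operatorname{osc}_j(F)$ is the largest change in $F$ caused by coordinate $j$. The sets $B_i$ have bounded size by (D1), and each vertex lies in boundedly many of them. Hence $\sum_j\operatorname{osc}_j(F)^2\lesssim\|v\|^2$, which gives (A4). Theorem A.1 now applies. ∎

## C Proof of Theorem A.1

We fix notation, state six lemmas, and then prove the theorem.

Let $\gamma=m/n$. Since $U\ge1$, we have $n_*\ge m/(1+\log m)\ge\sqrt m/2$. For $C_0\ge3$, the hypothesis $n\ge C_0n_*$ therefore gives $n\ge\epsilon^{-2}$, $m\le n^2$, and
$$\gamma U^2\le\frac{\log(m/\epsilon)}{C_0}\le\frac{3\log n}{C_0}.\tag{5}$$
Because $\log n=\log(n\epsilon^2)+2U$, it follows that $\gamma\le2+\log(n\epsilon^2)$. Hence
$$(1+\gamma)^4/n\lesssim\epsilon^2 .\tag{6}$$
No hidden constant depends on $C_0$. By increasing $C_0$, we may assume that $n$ exceeds any given constant.

Let $\eta$ be the Euclidean error of $(\tilde\pi,\tilde\mu)$. Define
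$$e_i^2=\sum_y\|\tilde p_{y,i}-p_{y,i}\|^2,\qquad d_i=\|p_{+,i}-p_{-,i}\|,\qquad s=\sum_id_i^2,$$
$$G=1+\gamma+\sqrt n\,\eta+\sum_ie_i^2+\sqrt n\sum_ie_i^3,\qquad R=s+G.$$
Below, $(\Lambda,f)$ and $(\Lambda',f')$ are fresh independent examples. Put
$$\bar\delta=\mathbf E[X(\Lambda)\mid S_1],\qquad \Sigma=\mathbf E[X(\Lambda)X(\Lambda)^T\mid S_1],\qquad\bar L(z)=L^\circ(z)+\bar\delta[z],$$
$$\Psi(z)_{y,i,a}=\tfrac12y\,c_i\big(\mathbf 1\{z_{(i)}=a\}-\tilde p_{y,i,a}\big),\qquad Q(z,z')=\tfrac1n\Psi(z)^T\Sigma\,\Psi(z').$$
Call $v$ *balanced* if $\sum_a\tilde p_{y,i,a}v_{y,i,a}=0$ for all $y$ and $i$. For balanced $v$ we have $v[z]=\langle v,\Psi(z)\rangle$. The vectors $X(z)$, $\bar\delta$ and $\delta=p/\tilde p-1$ are balanced.

Finally, let $T(t)=\int_0^U\sin(ut)/\sinh(\pi u/2)\,du$. By (3) and $\int_0^\infty u/\sinh(\pi u/2)\,du=1$,
$$\sup_t|T^{(r)}(t)-\tanh^{(r)}(t)|\lesssim\epsilon\quad(r=0,1,2),\qquad\sup_t|T^{(r)}(t)|\le U^r\quad(r\ge1).\tag{7}$$

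**Lemma C.1.** *Step 6 satisfies $\mathbf E[l(\hat w)-\min_wl(w)]\le\dfrac1{2\rho n}+\dfrac{\mathbf E\|\hat\tau-\tau\|^2}{4\rho}$.*

**Lemma C.2.** *For every $n\ge1$ and every $i$, $\|\eta\|_{\psi_2}+\|e_i\|_{\psi_2}\lesssim n^{-1/2}$. Moreover, $|\bar\delta_{y,i,a}-\delta_{y,i,a}|\lesssim\eta(e_i+d_i)$.*

**Lemma C.3.** *We have $\mathbf E\operatorname{sech}^2L(\Lambda)\le8e^{-cs}$. If $\tilde s\ge16G$, the label in step 2 differs from $Y$ with probability at most $2e^{-c\tilde s}$, given $S_1$.*

**Lemma C.4.** *The following hold conditionally on $S_1$.*

- *(a) For every $v$, both $\langle v,\Psi(\Lambda)\rangle$ and $\langle v,X(\Lambda)\rangle$ have $\psi_2$ norm $\lesssim\sqrt R\,\|v\|$. In particular, $\|\Sigma\|_{\rm op}\lesssim R$.*
- *(b) $\|Q(\Lambda,\Lambda')\|_{\psi_2}\lesssim R^2/\sqrt n$.*
- *(c) $Q(\Lambda,\Lambda)\le C_1\gamma+\Xi$, where $C_1=C_1(\kappa)$, $\Xi\ge0$ and $\|\Xi\|_{\psi_1}\lesssim R^2/n$.*

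**Lemma C.5.** *Let $D=\bar L(\Lambda)-L(\Lambda)$. Conditionally on $S_1$, $\|D\|_4\lesssim R^2/\sqrt n$.*

**Lemma C.6.** *Suppose that $S_4$ is infinite and that (4) is used for every $N$. Conditionally on $S_1,S_2,S_3$, we have $\mathbf E\hat y(z)=T(\bar L(z))$ and*
$$\mathbf{Cov}(\hat y(z),\hat y(z'))=\sum_{r\ge1}\frac{Q(z,z')^r}{r!}\,T^{(r)}(\bar L(z))\,T^{(r)}(\bar L(z')),$$
$$\mathbf{Var}\,\hat y(z)\lesssim Q(z,z)\big(1+\epsilon^2e^{U^2Q(z,z)}\big).$$

*Proof of Theorem A.1.* The parameter bound follows from Lemma C.2. Under (1) we have $\tau_0=\tau$, so the risk bound follows from Lemma C.1 once we bound $\mathbf E\|\hat\tau-\tau_0\|^2$.

**Reductions.** Lemma C.2 and Minkowski's inequality give $\|G\|_4\lesssim1+\gamma$. By a union bound, with probability at least $1-1/n$ the error $\eta$ and all the $e_i$ are $O(\sqrt{\log n/n})$. On this event $G\lesssim\log^{5/2}n$, by (5). Also $\mathbf P(N>2n)\le1/n$, by Chebyshev's inequality.

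Since $\|\hat\tau-\tau_0\|\le2$, at a cost of $O(1/n)$ we may restrict to the first event and use the version of $\hat y$ in Lemma C.6. We may then drop the projection in step 5, which only reduces the error. From now on we condition on $S_1$.

If $\tilde s>\log^4n$, Lemma C.3 gives $\mathbf P(\hat y(\Lambda)\ne Y)\le1/n$. So $\mathbf E|\hat y(\Lambda)-\tanh L(\Lambda)|\le\mathbf E|\hat y(\Lambda)-Y|\le2/n$. The average in step 5 has variance at most $1/n$, so its mean squared error is $O(1/n)$.

Otherwise $s\le2\tilde s+4G$, and $R\lesssim\log^4n$. Define
$$\tau_1=\mathbf E[f\,T(\bar L(\Lambda))\mid S_2,S_3],\qquad\tau_2=\mathbf E[f\,\hat y(\Lambda)\mid S_2,S_3,S_4,N].$$
We bound $\tau_1-\tau_0$, $\tau_2-\tau_1$ and $\hat\tau-\tau_2$ in turn.

**Bias.** Taylor's theorem gives $|\tanh(L+D)-\tanh L|\le|D|\operatorname{sech}^2L+D^2$. By (7), Cauchy–Schwarz, and Lemmas C.3 and C.5,
$$\mathbf E\|\tau_1-\tau_0\|^2\lesssim\epsilon^2+\|D\|_4^2\,(\mathbf E\operatorname{sech}^8L)^{1/2}+\|D\|_4^4\lesssim\epsilon^2+\frac{R^4e^{-cs}}n .$$
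Here we used $R^8/n^2\lesssim1/n\le\epsilon^2$.

**Noise shared between labels.** By Lemma C.6, $\mathbf E\|\tau_2-\tau_1\|^2=\sum_{r\ge1}V_r/r!$, where
$$V_r=\mathbf E\big[\langle f,f'\rangle\,Q(\Lambda,\Lambda')^r\,T^{(r)}(\bar L(\Lambda))\,T^{(r)}(\bar L(\Lambda'))\big].$$
The functions $\tanh'$ and $\tanh''$ are Lipschitz and are bounded in absolute value by $2\operatorname{sech}^2$. Hence (7) and Lemmas C.3 and C.5 give
$$J:=\mathbf E\big[T'(\bar L(\Lambda))^2+T''(\bar L(\Lambda))^2\big]\lesssim\epsilon^2+e^{-cs}+R^4/n .$$

For $r=1$, let $f_q$ be a coordinate of $f$, and put $b_q=\mathbf E[f_qT'(\bar L(\Lambda))\Psi(\Lambda)\mid S_2,S_3]$. Then $V_1=\frac1n\sum_q\mathbf E[b_q^T\Sigma b_q]$. Testing $b_q$ against unit vectors and using Cauchy–Schwarz and Lemma C.4(a), we get
$$\|b_q\|^2\lesssim R\,\mathbf E[f_q^2\,T'(\bar L(\Lambda))^2\mid S_2,S_3].$$
Since $\sum_qf_q^2\le1$, it follows that $V_1\lesssim R^2J/n$.

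For $r=2$, Cauchy–Schwarz given $S_2,S_3$ and Lemma C.4(b) yield $|V_2|\le\|Q(\Lambda,\Lambda')\|_4^2\,J\lesssim R^4J/n$.

For $r\ge3$, note that $U^2R^2/\sqrt n\lesssim\log^{10}n/\sqrt n$ is small. With $Q=Q(\Lambda,\Lambda')$, (7) and Lemma C.4(b) give
$$\sum_{r\ge3}\frac{|V_r|}{r!}\le\mathbf E\big[(U^2|Q|)^3e^{U^2|Q|}\big]\lesssim\Big(\frac{U^2R^2}{\sqrt n}\Big)^3\lesssim\frac1n .$$
Altogether, $\mathbf E\|\tau_2-\tau_1\|^2\lesssim\epsilon^2+R^4e^{-cs}/n$.

**Noise in individual labels.** Step 5 averages $n$ conditionally i.i.d. vectors with mean $\tau_2$, and $T$ is bounded. Since $U^2\|\Xi\|_{\psi_1}$ is small, $\mathbf E[(1+\Xi)e^{U^2\Xi}]\lesssim1$. Lemmas C.6 and C.4(c) therefore give
$$\mathbf E\|\hat\tau-\tau_2\|^2\le\frac{\mathbf E\hat y(\Lambda)^2}n\lesssim\frac{(1+\gamma)\big(1+\epsilon^2e^{C_1\gamma U^2}\big)}n .$$
Take $C_0\ge6C_1$. Then $e^{C_1\gamma U^2}\le\sqrt n$ by (5). The right side is $O(\epsilon^2)$, by (6) and $\gamma\le\log n$.

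**Conclusion.** Since $G\ge1$, we have $R^4e^{-cs}=(s+G)^4e^{-cs}\lesssim G^4$. The conditional mean squared error is thus $O(\epsilon^2+G^4/n)$. Averaging over $S_1$ and using (6) gives $O(\epsilon^2)$. ∎

## D Proofs of Lemmas

*Proof of Lemma C.1.* Condition on $\hat\tau$. Let $\hat l$ be $l$ with $\tau$ replaced by $\hat\tau$, and let $w^*$ minimize $l$. The objective in step 6 is $2\rho$-strongly convex and has mean $\hat l$.

Each term $\log(2\cosh\frac{w^Tf}2)$ is $\frac12$-Lipschitz in $w$. Replacing one example of $S_6$ therefore moves $\hat w$ by at most $1/(2\rho n)$, and changes any such term by at most $1/(4\rho n)$. Exchanging a training example with a fresh one shows that $\mathbf E\hat l(\hat w)$ exceeds the expected minimum of the objective by at most $1/(4\rho n)$. Hence $\mathbf E\hat l(\hat w)\le\hat l(w^*)+1/(4\rho n)$.

Let $\Delta=l(\hat w)-l(w^*)$, so that $\Delta\ge\rho\|\hat w-w^*\|^2$. Then
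$$\Delta=\hat l(\hat w)-\hat l(w^*)+\tfrac12\langle\hat w-w^*,\hat\tau-\tau\rangle\le\hat l(\hat w)-\hat l(w^*)+\frac\Delta2+\frac{\|\hat\tau-\tau\|^2}{8\rho}.$$
Rearrange and take expectations. ∎

*Proof of Lemma C.2.* The estimate $(\tilde\pi,\tilde\mu)$ is a function of seven empirical moments. This function is Lipschitz, because every denominator and discriminant in it is at least $\kappa^4$. It returns the true parameters at the true moments. Hoeffding's inequality gives the bound on $\eta$.

The weights $W_j^y$ are bounded, and are Lipschitz in $(\tilde\pi,\tilde\mu)$. At the true parameters, the conditional mean of $W_j^y(\Lambda)$ given $Y$ is $\mathbf 1\{Y=y\}/\pi_y$. With those parameters, the empirical mean that defines $\tilde p_{y,i}$ would be unbiased, by (A3). Using the estimated parameters changes it by $O(\eta)$, and the projection does not increase the error. Hoeffding's inequality now bounds $e_i$.

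Finally, let $\omega_{y'}=\pi_{y'}\mathbf E[W^y_{j(i)}(\Lambda)\mid Y=y',S_1]$, which equals $\mathbf 1\{y'=y\}+O(\eta)$. By (A3),
$$\bar\delta_{y,i,a}=\sum_{y'}\omega_{y'}\Big(\frac{p_{y',i,a}}{\tilde p_{y,i,a}}-1\Big).$$
Each bracket is $O(e_i+d_i)$, and the one with $y'=y$ is $\delta_{y,i,a}$. ∎

*Proof of Lemma C.3.* Given $Y=y$, the variable $y\langle p_+-p_-,\phi(\Lambda)-\frac12(p_++p_-)\rangle$ has mean $s/2$. By (A4), its centered $\psi_2$ norm is $O(\sqrt s)$. So some $\pm1$-valued function of $\Lambda$ differs from $Y$ with probability at most $2e^{-cs}$. The conditional mean minimizes squared error, so $\mathbf E\operatorname{sech}^2L=\mathbf E(Y-\tanh L)^2\le8e^{-cs}$.

With $\tilde p$ in place of $p$, the same variable has mean at least $\tilde s/2-\sqrt{\tilde sG}\ge\tilde s/4$ and centered $\psi_2$ norm $O(\sqrt{\tilde s})$. This proves the second claim. ∎

*Proof of Lemma C.4.* For any vector $u$ and classes $y,y'$,
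$$\langle u,\phi(\Lambda)-\tilde p_y\rangle=\langle u,\phi(\Lambda)-p_{y'}\rangle+\langle u,p_{y'}-\tilde p_y\rangle,\qquad\|p_{y'}-\tilde p_y\|^2\le2R.\tag{8}$$
Conditioning on $Y=y'$ and using (A4), we see that the left side has $\psi_2$ norm $O(\sqrt R\|u\|)$. The variable $\langle v,\Psi(\Lambda)\rangle$ is a sum of two such terms. Also,
$$\langle v,X(\Lambda)\rangle=\sum_y\sum_{j=1,2}W_j^y(\Lambda)\,\langle u^{y,j},\phi(\Lambda)-\tilde p_y\rangle,\qquad u^{y,j}_{i,a}=\mathbf 1\{j(i)=j\}\frac{v_{y,i,a}}{\tilde p_{y,i,a}}.\tag{9}$$
The weights are bounded and $\|u^{y,j}\|\le\|v\|/\kappa$. This proves (a).

For (b), note that $\|\Psi(z)\|^2\lesssim m$ for every $z$. Condition on $\Lambda'$ and apply (a) with $v=\Sigma\Psi(\Lambda')/n$. The resulting bound is $R^{3/2}\sqrt m/n\le R^2/\sqrt n$, since $\gamma\le R$.

For (c), square (9), bound the weights by a constant, and use (8) and (A4). This gives
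$$v^T\Sigma v\lesssim\|v\|^2+\sum_{y,j,y'}\langle u^{y,j},p_{y'}-\tilde p_y\rangle^2=\|v\|^2+\sum_{q=1}^8\langle v,h_q\rangle^2,$$
where the vectors $h_q$ do not depend on $v$ and satisfy $\|h_q\|^2\lesssim R$. Take $v=\Psi(\Lambda)$ and divide by $n$. The first term is $O(\gamma)$. By (a), each $\langle\Psi(\Lambda),h_q\rangle$ has $\psi_2$ norm $O(R)$, which gives the bound on $\Xi$. ∎

*Proof of Lemma C.5.* The intercepts of $\bar L$ and $L$ differ by $O(\eta)$, and $\eta\le R/\sqrt n$. The rest of $D$ is $v[\Lambda]$, where $v=\bar\delta-\frac12X'X''-\log(1+\delta)$. Split this vector as
$$v=(\bar\delta-\delta)+\big(\delta-\tfrac12\delta^2-\log(1+\delta)\big)+\tfrac12(\delta^2-\bar\delta^2)+\tfrac12(\bar\delta^2-X'X'').$$

The first piece is balanced, and has norm $O(\eta\sqrt R)$ by Lemma C.2. By Lemma C.4(a), it contributes $O(\eta R)$ to $\|D\|_4$.

Since $1+\delta\ge\kappa$, the entries of the second piece are $O(e_i^3)$. It contributes $O(\sum_ie_i^3)=O(R/\sqrt n)$.

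By Lemma C.2 and $\eta\lesssim1$, the entries of the third piece are $O(\eta(e_i+d_i)^2)$. It contributes $O(\eta R)$.

For the last piece, write
$$\bar\delta^2-X'X''=-\bar\delta\,(X''-\bar\delta)-X''\,(X'-\bar\delta).$$
For fixed $z$ and $b$, the variable $(b(X'-\bar\delta))[z]$ equals $\langle u,X'-\bar\delta\rangle$ for some fixed $u$ with $\|u\|\le\|b\|$. It is an average of $n$ independent centered variables, so by Lemma C.4(a) its $L^4$ norm is $O(\|b\|\sqrt{R/n})$. The same holds with $X''$ in place of $X'$.

We apply this with $b=\bar\delta$ and, conditionally on $S_3$, with $b=X''$. Lemma C.2 gives $\|\bar\delta\|\lesssim\sqrt R$. The vector $X''-\bar\delta$ has $O(m)$ entries, each with $L^4$ norm $O(n^{-1/2})$. So $(\mathbf E\|X''\|^4)^{1/4}\lesssim\sqrt R+\sqrt\gamma\lesssim\sqrt R$. The last piece therefore contributes $O(R/\sqrt n)$. All four contributions are $O(R^2/\sqrt n)$. ∎

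*Proof of Lemma C.6.* If $\zeta_t$ are bounded i.i.d. complex variables and $N\sim\mathrm{Poisson}(n)$ is independent of them, then
$$\mathbf E\prod_{t\le N}(1+\zeta_t/n)=\exp(\mathbf E\zeta_1).$$
Let $E_u(z)$ be the expression inside the square brackets in (4). The vectors $X_t$ are balanced, so $\mathbf E\big[X_t[z]X_t[z']\big]=nQ(z,z')$. Applying the identity to $E_u(z)$ and to $E_u(z)E_v(z')$ gives, for real $u$ and $v$,
$$\mathbf EE_u(z)=e^{\iota u\bar L(z)},\qquad\mathbf E[E_u(z)E_v(z')]=e^{\iota u\bar L(z)+\iota v\bar L(z')}\,e^{-uvQ(z,z')}.$$
Expand $e^{-uvQ}=\sum_{r\ge0}(\iota u)^r(\iota v)^rQ^r/r!$. Multiplying $e^{\iota ut}$ by $(\iota u)^r$ is the same as differentiating it $r$ times in $t$. Now use $\operatorname{Im}E_u=(E_u-E_{-u})/(2\iota)$ and integrate over $u$ and $v$. This gives the mean and covariance formulas. Fubini's theorem applies because $|\operatorname{Im}E_u|\le uK^{N+1}$ on $[0,U]$ for some finite $K$.

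For the variance, write $Q=Q(z,z)\ge0$ and use $|T^{(r)}|\le\int_0^Uu^r/\sinh(\pi u/2)\,du$. Then
$$\mathbf{Var}\,\hat y(z)\le\int_0^U\!\!\int_0^U\frac{(e^{uvQ}-1)\,du\,dv}{\sinh(\pi u/2)\sinh(\pi v/2)}\le Q\left(\int_0^U\frac{u\,e^{u^2Q/2}}{\sinh(\pi u/2)}\,du\right)^2 .$$
The function $ue^u/\sinh(\pi u/2)$ is integrable on $(0,\infty)$. So the right side is $O(Q\max_{0\le u\le U}e^{u^2Q-2u})$. By convexity the maximum is attained at an endpoint, and $e^{-2U}=\epsilon^2$. ∎

## E Proof of Theorem 3

In this appendix $n=|S|$, $U=\log(1/\epsilon)$, and all constants are absolute. Taking $C$ large makes $U$ as large as we wish. An example is the pair $x=(\Lambda,f)$. We always draw $f$ from a law that depends on $(\Lambda,Y)$ only through $\Lambda$, so (1) holds.

We first reduce risk to testing, in the manner of Le Cam [11].

**Lemma E.1.** *Let $0<b\le2$, $0<t_0\le1$, and $h_t(w)=\log(2\cosh\frac w2)-\frac{tw}2+bw^2$. Let $M$ be a mixture of data laws for which $t=0$, and let $M'$ be a mixture of data laws for which $t\ge t_0$. If $\mathrm{TV}(M,M')\le\frac12$, then every estimator $\hat w$ has $\mathbf E[h_t(\hat w)-\min h_t]\gtrsim t_0^2$ under the equal mixture of $M$ and $M'$.*

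*Proof.* If $t\ge t_0$ and $w\le t_0/17$, then $h_t'(w)\le-t_0/4$. So for such $t$, every $w\le t_0/34$ has excess at least $t_0^2/136$. If $t=0$, every $w>t_0/34$ has excess at least $\log\cosh(t_0/68)\gtrsim t_0^2$. Finally, $M(\hat w>t_0/34)+M'(\hat w\le t_0/34)\ge\frac12$. ∎

We consider two cases, according to which term of $n_*$ is larger.

### E.1 The first term is at least as large

Here $n\le2c/\epsilon^2$. Fix $\alpha_i=0.6$ for $i>3$. Let $d=\lceil1/\rho\rceil$ and $t=K\epsilon/\sqrt\rho$, for a constant $K$ chosen below. Note that $t\le K\sqrt\epsilon\le1$ once $C$ is large.

For $\zeta\in\{0,1\}^d$, generate $f$ as follows. Draw $I$ uniformly from $\{1,\dots,d\}$, draw a sign with mean $t\zeta_I\Lambda_1$, and multiply the $I$th basis vector by this sign. Since $\mathbf E[\Lambda_1Y]=0.3$,
$$l(w)=\frac1d\sum_{j=1}^dh_{0.3t\zeta_j}(w_j),\qquad\text{with } b=\rho d\le2 .$$
Changing one $\zeta_j$ from 0 to 1 changes the law of an example by chi-square divergence $t^2/(2d)\le K^2\epsilon^2/2$. For the whole sample the divergence is at most $e^{cK^2}-1$. So the total variation distance is at most $\frac12$ when $cK^2\le\log2$.

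Draw $\zeta$ uniformly and apply Lemma E.1 to each coordinate. The average excess risk is $\gtrsim t^2=K^2\epsilon^2/\rho$. This exceeds $\epsilon^2/\rho$ for a large enough constant $K$.

### E.2 The second term is larger

Here $mU\ge\epsilon^{-2}$, so $m\ge1/\epsilon$ and $U\le\log m$. Also $n\le2cmU^2/\log m\le m^2$. Set
$$k=m-3,\qquad\omega=\frac U8,\qquad s=\frac{128\log m}{\omega^2},\qquad a=\sqrt{s/k}.$$
For $C$ large and $c$ small, the hypotheses give
$$\frac1U\le s\le\frac U{32},\qquad ns\le\frac k{64},\qquad3\omega a\le1,\qquad a\le0.1 .\tag{10}$$

**The instances.** For $\sigma=(\sigma_4,\dots,\sigma_m)\in\{1,2\}^k$, put $\theta_i=\log2$ for $i\le3$ and $\theta_i=a\sigma_i$ for $i>3$. Let $\alpha_i=(1+\tanh\theta_i)/2$ and $\beta_i=\frac12$. These values are as the theorem requires.

Let $\nu$ be the product law that gives each vote the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $L_\sigma(z)=\theta^Tz$ and $K_\sigma(z)=\prod_i\cosh(\theta_iz_i)$. The posterior mean of $Y$ is $\tanh L_\sigma$, and the votes have law
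$$P_\sigma(z)=\nu(z)\cosh L_\sigma(z)/K_\sigma(z).$$

The feature is a sign $f\in\{-1,1\}$. In the *null* instance for $\sigma$, it is a fair coin. In the *alternative* instance, its mean given $\Lambda=z$ is
$$g_\sigma(z)=\epsilon^{1/8}K_\sigma(z)\,\frac{\sin(\omega L_\sigma(z))}{\cosh L_\sigma(z)}.$$
By (10), $K_\sigma\le2e^{2s}\le2\epsilon^{-1/16}$. So $g_\sigma^2\le4\epsilon^{1/8}\le\min\{1,2s\}$ for large $U$. In both instances $l=h_\tau$ with $b=\rho$, and the null has $\tau=0$.

**Lemma E.2.** *Every alternative instance has $\tau\ge\epsilon^{0.4}$.*

*Proof.* Under $\nu$, the characteristic function of $L_\sigma$ is $\Phi(u)=\prod_i\cos^2(u\theta_i/2)\ge0$. By (3),
$$\tau=\epsilon^{1/8}\,\mathbf E_\nu[\sin(\omega L_\sigma)\tanh L_\sigma]=\frac{\epsilon^{1/8}}2\int_0^\infty\frac{\Phi(\omega-u)-\Phi(\omega+u)}{\sinh(\pi u/2)}\,du .$$
We have $1\le\|\theta\|^2\le2+4s\le U$. On $[\omega/2,3\omega]$, the bound $\cos^2t\le e^{-t^2}$ for $|t|\le1$ gives $\Phi\le e^{-s\omega^2/16}=m^{-8}\le\epsilon^8$. The function $\prod_i\cos(u\theta_i/2)$ is the characteristic function of a centered variable with variance $\|\theta\|^2/4$. Hence $|\Phi'|\le\|\theta\|\sqrt\Phi\le\sqrt U\epsilon^4$ on the same interval.

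The range $u\le\omega/2$ therefore contributes at most $2\sqrt U\epsilon^4$ to the integral in absolute value. The term $\Phi(\omega+u)$ contributes $O(\epsilon^8)$ on $[\omega/2,2\omega]$, and $O(e^{-\pi\omega})=O(\epsilon^{\pi/8})$ beyond $2\omega$.

The term $\Phi(\omega-u)$ is nonnegative. Since $\Phi(v)\ge1-v^2\|\theta\|^2/4$, it is at least $\frac34$ for $u\in[\omega-U^{-1/2},\omega]$. On $u\ge\omega/2$ it thus contributes at least $U^{-1/2}e^{-\pi\omega/2}=U^{-1/2}\epsilon^{\pi/16}$, which dominates the other contributions. Since $\frac18+\frac\pi{16}<0.4$, the claim holds for large $U$. ∎

For $0\le j\le n$, let $M_j$ be the following law of the sample. Draw $\sigma$ uniformly. Then draw the first $j$ examples from the alternative instance and the rest from the null instance.

**Lemma E.3.** $\mathrm{TV}(M_0,M_n)\le\frac12$.

*Proof.* Fix $j\ge1$, and let $\mathcal D$ consist of all examples except the $j$th. The pair $(\sigma,\mathcal D)$ has the same law under $M_j$ and $M_{j-1}$. Since $P_\sigma g_\sigma=\epsilon^{1/8}\nu\sin(\omega L_\sigma)$,
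$$\mathrm{TV}(M_j,M_{j-1})=\tfrac12\epsilon^{1/8}\,\mathbf E_{\mathcal D}\,\mathbf E_{z\sim\nu}\big|\mathbf E[\sin(\omega L_\sigma(z))\mid\mathcal D]\big| .$$
Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathcal D$, with parameter vector $\theta'$. Let $d_H$ be the Hamming distance between $\sigma$ and $\sigma'$. We have
$$\mathbf E_\nu[\sin(\omega L_\sigma)\sin(\omega L_{\sigma'})]=\tfrac12\prod_i\cos^2\frac{\omega(\theta_i-\theta_i')}2-\tfrac12\prod_i\cos^2\frac{\omega(\theta_i+\theta_i')}2\le e^{-\omega^2a^2d_H/4}.$$
By Cauchy–Schwarz,
$$\mathrm{TV}(M_j,M_{j-1})^2\le\mathbf Ee^{-\omega^2a^2d_H/4}\le m^{-8}+\mathbf P(d_H\le k/4).$$

To bound the last probability, we compare with a reference law for $(\sigma,\mathcal D,\sigma')$. Under this law, $\sigma$ is uniform. The data $\mathcal D$ are drawn independently of $\sigma$, from the null instance with $\theta_i=0$ for $i>3$. The copy $\sigma'$ is drawn from $\mathcal D$ by the same kernel as before. Now $\sigma$ is independent of $\sigma'$, so Hoeffding's inequality bounds the reference probability of $\{d_H\le k/4\}$ by $e^{-k/8}$.

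Given $\sigma$, the likelihood ratio of one example with respect to the reference has second moment at most
$$(1+\max_zg_\sigma(z)^2)\prod_{i>3}\big(1+\tfrac12\tanh^2\theta_i\big)\le(1+2s)e^{2s}\le e^{4s}.$$
The product here is the second moment for the pair $(\Lambda,Y)$, and hiding $Y$ can only reduce it. By (10), the full likelihood ratio has second moment at most $e^{4sn}\le e^{k/16}$. Cauchy–Schwarz now gives
$$\mathbf P(d_H\le k/4)\le\big(e^{k/16}e^{-k/8}\big)^{1/2}=e^{-k/32}.$$
Summing over $j$, we obtain $\mathrm{TV}(M_0,M_n)\le m^2(m^{-8}+e^{-k/32})^{1/2}$. This is at most $\frac12$, because $m\ge1/\epsilon$ is large. ∎

Apply Lemma E.1 with $M=M_0$, $M'=M_n$ and $t_0=\epsilon^{0.4}$. Some instance has expected excess risk $\gtrsim\epsilon^{0.8}$. For large $U$ this is at least $\epsilon$, and $\epsilon\ge\epsilon^2/\rho$ because $\rho\ge\epsilon$. This completes the proof of Theorem 3. ∎
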